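# Recovery of randomly supported sparse patches from a constant fraction of adversarial impulses by mixed ℓ₁–ℓ₀ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The patch restoration model of Filipović and Jukić measures the coefficients by the ℓ₁ norm and the impulses by the ℓ₀ quasi-norm. We ask whether it matters which of the two sparsities is relaxed. Let a patch of $m$ pixels consist of $k$ atoms, drawn uniformly from an orthonormal basis with entries $O(m^{-1/2})$. An adversary who sees the patch corrupts a small fraction $\varepsilon$ of the pixels. We prove that, with high probability, global minimizers of the mixed model recover the patch if $k\le\min\{cm,\ m^{1-C\varepsilon\log(e/\varepsilon)}\}$. Recovery is exact for the noiseless form of the model, and stable in ℓ₁ under additive noise. In the Walsh–Hadamard basis, no decoder can improve the exponent except for the value of $C$. In the same basis, both the fully convex model and the model with the two norms exchanged fail once $k$ exceeds a constant times $\varepsilon^{-2}$. The main tool is an ℓ₁ uncertainty principle for random sets. The guarantee gives an efficient method when the corrupted positions are known. Otherwise it concerns a nonconvex problem.

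## 1 Introduction

A patch corrupted by impulse noise involves two sparse objects: its coefficients in a dictionary, and the noise. Each can be measured by ℓ₀ or by ℓ₁. Filipović and Jukić [9] use ℓ₁ for the coefficients and ℓ₀ for the noise. They report better results than with ℓ₁ for both, and they compare their model with that of [19], where the norms are assigned the other way round. Their analysis concerns the convergence of a soft-hard thresholding algorithm. Here we ask which patches these models recover.

We are interested in a fixed fraction $\varepsilon$ of corrupted pixels, whose positions may depend on the patch. The model of [9] leads to this setting even when the noise is random. The pixels that it ignores are selected by a detector that looks at the image, and by the minimization itself.

Earlier guarantees are of four kinds.

In [8, 16], all supports are treated at once. For Fourier-type bases the product of the two sparsities must then be $O(m)$. A fixed fraction of impulses thus allows only a bounded number of atoms.

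In [6, 14], randomness of the supports overcomes this restriction. The corrupted set is either random or fixed before the support is drawn, and its size is smaller than $m$ by a logarithmic factor. In [12], a constant fraction of errors is corrected by ℓ₁ minimization. There, as in [11], errors chosen adversarially are handled for Gaussian matrices. For Fourier-type matrices, [12] requires random signs.

In [3, 17], norm inequalities are proved for functions spanned by a random subset of a bounded orthonormal system. See [5] for applications to recovery, and [4] for a recent approach by compression. Such inequalities can correct arbitrary errors when the random support is *known*. When it is unknown, one must also control vectors that are not supported on it.

In [7], universal discretization of the $L_1$ norm by random points is established. After pixels and atoms are exchanged, this gives the kind of inequality that we need, for a fraction of order $(\log m)^{-4}$ of the pixels.

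We obtain such an inequality for a constant fraction. For bases with bounded entries, and for a class of overcomplete dictionaries, it shows that global minimizers of the model of [9] recover patches with $m^{1-C\varepsilon\log(e/\varepsilon)}$ randomly chosen atoms, when $\varepsilon$ is a small constant and $m$ is large. In the Walsh–Hadamard basis this exponent is optimal among all decoders, up to the constant $C$. In that basis the other two models fail, under adversarial impulses, at a sparsity that does not grow with $m$.

The proof uses Maurey's empirical method [13] and a multiscale union bound, as do [10, 15]. The summation over scales is in the spirit of [18]. The additional ingredient is an alternation of soft and hard thresholding, which we use to describe a vector by very few integers.

### 1.1 Notation and organization of the paper

Bold letters denote vectors and matrices, and $\otimes$ is the componentwise product. The vector $\mathbf v_T$ equals $\mathbf v$ on $T$ and is zero elsewhere. We write $\mathcal S_t$ for soft thresholding at level $t$. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude, with ties broken by a fixed rule. We put
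$$\|\mathbf g\|_{(s)}=\|\mathcal H_s\mathbf g\|_2,\qquad \sigma_s(\mathbf g)=\|\mathbf g-\mathcal H_s\mathbf g\|_2 .$$
The first quantity is a norm. The second is the distance from $\mathbf g$ to the $s$-sparse vectors.

Section 2 proves the uncertainty principle and the recovery guarantee. Section 3 compares the model with other decoders, and Section 4 concludes.

## 2 Main

### 2.1 Dictionary

Let $K,\kappa\ge1$, $n\ge2$ and $1\le r\le n$. We call $\mathbf D\in\mathbb R^{m\times n}$ *$(K,\kappa,r)$-regular* if its entries are at most $K/\sqrt m$ in absolute value and
$$\kappa^{-1}\|\mathbf z\|_2\le\|\mathbf D\mathbf z\|_2\le\|\mathbf z\|_2\qquad\text{whenever }\|\mathbf z\|_0\le2r .$$
For an orthonormal basis, $\kappa=1$ and $r=n=m$. The Walsh–Hadamard basis has $K=1$, the cosine basis has $K=\sqrt2$, and the two-dimensional cosine basis has $K=2$.

Throughout, $T$ is a uniformly random $k$-element subset of $\{1,\dots,n\}$. It is the only random object in our statements.

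### 2.2 Restoration model

The observed patch is $\mathbf u=\mathbf D\mathbf x+\mathbf f+\boldsymbol\eta$, where $\mathbf f$ contains the impulses and $\boldsymbol\eta$ is additive noise. A detector supplies a mask $\boldsymbol\Omega\in\{0,1\}^m$ whose zeros mark discarded pixels. The model of [9] is
$$\min_{\mathbf x',\mathbf f'}\ \tfrac12\|\boldsymbol\Omega\otimes(\mathbf u-\mathbf D\mathbf x'-\mathbf f')\|_2^2+\lambda_1\|\mathbf x'\|_1\quad\text{subject to}\quad\|\boldsymbol\Omega\otimes\mathbf f'\|_0\le\lambda_2, \tag{1}$$
with $\lambda_1>0$ and an integer $\lambda_2\ge0$. Without the mask, this is sparse least trimmed squares [1]. Its noiseless form is
$$\min_{\mathbf x'}\ \|\mathbf x'\|_1\quad\text{subject to}\quad\|\boldsymbol\Omega\otimes(\mathbf u-\mathbf D\mathbf x')\|_0\le\lambda_2. \tag{2}$$

### 2.3 An uncertainty principle

Fix a $(K,\kappa,r)$-regular dictionary and an integer $1\le s\le m$. Put
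$$\varepsilon=s/m,\qquad\theta=\varepsilon\log(e/\varepsilon).$$
We want to show that, if $\mathbf D\mathbf v$ is close to being $s$-sparse, then $\mathbf v$ has little ℓ₁ mass on $T$.

The argument has three steps. First, we show that hard thresholding in the pixel domain reduces the squared error of random sampling by a factor of order $\theta$. Next, we use this gain to give short descriptions of successive approximations to $\mathbf v$. Finally, we show that $T$ has small intersection with every set that has a short description.

The first lemma is standard.

**Lemma 1.** *If $\mathbf g$ is $s$-sparse, then $\|\mathcal H_s\mathbf y-\mathbf g\|_2\le3\|\mathbf y-\mathbf g\|_{(s)}$ for every $\mathbf y$.*

**Proof.** Let $E$ be the union of the supports of $\mathbf g$ and $\mathcal H_s\mathbf y$. We have $\|\mathbf y-\mathcal H_s\mathbf y\|_2\le\|\mathbf y-\mathbf g\|_2$, and the two differences agree outside $E$. The same inequality therefore holds on $E$. Since $|E|\le2s$,
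$$\|\mathcal H_s\mathbf y-\mathbf g\|_2\le2\|(\mathbf y-\mathbf g)_E\|_2\le2\sqrt2\,\|\mathbf y-\mathbf g\|_{(s)}.\qquad\square$$

The second is a form of Maurey's lemma.

**Lemma 2.** *For every $\mathbf a\in\mathbb R^n$ and $\tau>0$ there is $\mathbf p\in\mathbb Z^n$ with*
$$\|\mathbf p\|_1\le2\|\mathbf a\|_1/\tau,\qquad\|\mathbf D(\tau\mathbf p-\mathbf a)\|_{(s)}^2\le8K^2\theta\,\tau\|\mathbf a\|_1 .$$

**Proof.** If $\|\mathbf a\|_1\le\tau$, take $\mathbf p=0$. Then $\|\mathbf D\mathbf a\|_{(s)}^2\le\varepsilon K^2\|\mathbf a\|_1^2$, which suffices because $\varepsilon\le\theta$.

Otherwise let $N=\lceil\|\mathbf a\|_1/\tau\rceil\le2\|\mathbf a\|_1/\tau$. Let $\mathbf p$ be a sum of $N$ independent vectors. Each equals $\operatorname{sgn}(a_i)$ times the $i$-th unit vector with probability $|a_i|/(N\tau)$, and equals zero with the remaining probability. Then $\|\mathbf p\|_1\le N$ and $\mathbb E\,\tau\mathbf p=\mathbf a$.

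Put $\mathbf Y=\mathbf D(\tau\mathbf p-\mathbf a)$ and $\mu=NK^2\tau^2/m$. Hoeffding's lemma gives $\mathbb E e^{\lambda Y_i}\le e^{\lambda^2\mu/2}$ for all real $\lambda$. Averaging over a centered Gaussian $\lambda$ of variance $1/(2\mu)$ gives $\mathbb E e^{Y_i^2/(4\mu)}\le\sqrt2$. By convexity of the exponential,
$$\mathbb E\exp\frac{\|\mathbf Y\|_{(s)}^2}{4\mu s}\le\frac1s\sum_{i=1}^m\mathbb E e^{Y_i^2/(4\mu)}\le\frac{\sqrt2}{\varepsilon}.$$
Some realization therefore satisfies $\|\mathbf Y\|_{(s)}^2\le4\mu s\log(e/\varepsilon)=4NK^2\tau^2\theta$. □

We now define the descriptions. Put
$$t_j=2^{-j},\qquad\rho=2^{16}K^2\kappa^2\theta,\qquad B=4000\kappa^2 .$$
For each $\mathbf g\in\mathbb R^m$, fix a minimizer $\mathcal R(\mathbf g)$ of $\|\mathbf g-\mathbf D\mathbf z\|_2$ over $r$-sparse $\mathbf z$. Regularity gives $\mathcal R(0)=0$. It also gives, for every $r$-sparse $\mathbf v$,
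$$\|\mathcal R(\mathbf g)-\mathbf v\|_2\le\kappa\|\mathbf D\mathcal R(\mathbf g)-\mathbf D\mathbf v\|_2\le2\kappa\|\mathbf g-\mathbf D\mathbf v\|_2. \tag{3}$$
Given integer vectors $\mathbf p_0,\mathbf p_1,\dots$, set $\mathbf y_0=0$ and
$$\mathbf w_j=\mathcal S_{t_j}(\mathbf y_j),\qquad\mathbf y_{j+1}=\mathcal R\Big(\mathcal H_s\big(\mathbf D(\mathbf w_j+t_j\mathbf p_j/\rho)\big)\Big). \tag{4}$$
Thus $\mathbf w_0=0$, and $\mathbf w_j$ is determined by $\mathbf p_0,\dots,\mathbf p_{j-1}$.

**Lemma 3.** *Let $J\ge1$. Let $\mathbf v$ be $r$-sparse, with $\|\mathbf v\|_1\le1$ and $\sigma_s(\mathbf D\mathbf v)^2\le t_J$. There are $\mathbf p_0,\dots,\mathbf p_{J-1}\in\mathbb Z^n$ and numbers $b_0,\dots,b_J\ge0$ with $\sum_jb_j\le B$ such that*
$$\|\mathbf p_j\|_1\le\frac{12\rho\,b_j}{t_j}\quad(j<J),\qquad\|\mathbf w_j\|_0\le\frac{4b_j}{t_j},\quad\|\mathbf v-\mathbf w_j\|_2^2\le10\,t_jb_j\quad(j\le J).$$

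**Proof.** Write $\sigma=\sigma_s(\mathbf D\mathbf v)$ and $\Phi_j=\sum_i\min\{v_i^2,t_j^2\}$. For each $i$, split the sum over $j$ according to whether $t_j\le|v_i|$. Each part is a geometric series, and we obtain
$$\sum_{j\ge0}\Phi_j/t_j\le4\|\mathbf v\|_1\le4. \tag{5}$$

Suppose that $\mathbf y_j$ has been constructed. Define
$$b_j=\frac{\|\mathbf y_j-\mathbf v\|_2^2+\Phi_j}{t_j},\qquad I_j=\{i:\ |v_i|>t_j/2\ \text{ or }\ |(\mathbf y_j-\mathbf v)_i|>t_j/2\}.$$
Every index in $I_j$ contributes at least $t_j^2/4$ to $t_jb_j$, so $|I_j|\le4b_j/t_j$. Outside $I_j$ the entries of $\mathbf y_j$ are at most $t_j$ in magnitude, so $\mathbf w_j$ vanishes there. Hence
$$\mathbf v-\mathbf w_j=\mathbf a_j+\mathbf v_{I_j^c},\qquad\mathbf a_j:=(\mathbf v-\mathbf w_j)_{I_j},\qquad\|\mathbf v_{I_j^c}\|_2^2\le\Phi_j\le t_jb_j .$$
Soft thresholding changes each entry by at most $t_j$. Consequently,
$$\|\mathbf a_j\|_2\le\|\mathbf y_j-\mathbf v\|_2+t_j|I_j|^{1/2}\le3\sqrt{t_jb_j},\qquad\|\mathbf a_j\|_1\le|I_j|^{1/2}\|\mathbf a_j\|_2\le6b_j .$$
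This proves both claims about $\mathbf w_j$.

For $j<J$, choose $\mathbf p_j$ by Lemma 2, with $\mathbf a=\mathbf a_j$ and $\tau=t_j/\rho$. It has the stated ℓ₁ bound, and
$$\alpha_j^2:=\|\mathbf D(\tau\mathbf p_j-\mathbf a_j)\|_{(s)}^2\le\frac{48\,t_jb_j}{2^{16}\kappa^2}.$$
Let $\mathbf g=\mathcal H_s(\mathbf D\mathbf v)$. Then
$$\mathbf D(\mathbf w_j+\tau\mathbf p_j)-\mathbf g=\mathbf D(\tau\mathbf p_j-\mathbf a_j)-\mathbf D\mathbf v_{I_j^c}+(\mathbf D\mathbf v-\mathbf g).$$
Since $\mathbf v_{I_j^c}$ is $r$-sparse, the $(s)$-norm of this vector is at most $\alpha_j+\sqrt{\Phi_j}+\sigma$. Lemma 1, the identity $\|\mathbf g-\mathbf D\mathbf v\|_2=\sigma$ and (3) give
$$\|\mathbf y_{j+1}-\mathbf v\|_2\le8\kappa\big(\alpha_j+\sqrt{\Phi_j}+\sigma\big).$$
Square this inequality and divide by $t_{j+1}=t_j/2$. As $384\cdot48<2^{15}$, we get
$$b_{j+1}\le\frac{b_j}{2}+384\kappa^2\,\frac{\Phi_j+\sigma^2}{t_j}+\frac{\Phi_{j+1}}{t_{j+1}} .$$
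We have $b_0\le2$ and $\sum_{j<J}\sigma^2/t_j\le1$. Summing over $j<J$ and using (5),
$$\sum_{j=0}^Jb_j\le6+1920\kappa^2+\frac12\sum_{j=0}^Jb_j .$$
Thus $\sum_jb_j\le B$. □

To each sequence $P=(\mathbf p_0,\dots,\mathbf p_{j-1})$, recursion (4) attaches a set and a weight:
$$A(P)=\operatorname{supp}(\mathbf w_j-\mathbf w_{j-1}),\qquad N(P)=\sum_{l<j}\|\mathbf p_l\|_1 .$$
Neither depends on $T$.

**Lemma 4.** *Write $k/n=\delta=n^{-\gamma}$, with $\gamma>0$. With probability at least $1-1/n$, every sequence $P$ of length at most $n$ satisfies*
$$|T\cap A(P)|\le e\sqrt\delta\,|A(P)|+12N(P)/\gamma .$$

**Proof.** If $N(P)=0$, all iterates vanish and $A(P)$ is empty. A sequence of weight $N\ge1$ is specified by its length and by $N$ triples, each consisting of a level, an index and a sign. There are at most $n(2n^2)^N\le n^{4N}$ such sequences.

Fix one of them, and let $l$ be the smallest integer exceeding the claimed bound. Any $l$ given indices all lie in $T$ with probability at most $\delta^l$. Therefore
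$$\mathbb P\big(|T\cap A(P)|\ge l\big)\le\Big(\frac{e\delta|A(P)|}{l}\Big)^l\le\delta^{l/2}\le n^{-6N}.$$
The total probability of failure is at most $\sum_{N\ge1}n^{-2N}\le1/n$. □

These lemmas yield the uncertainty principle.

**Proposition 1.** *There are constants $c,C>0$, depending only on $K$ and $\kappa$, with the following property. Let $\mathbf D$ be $(K,\kappa,r)$-regular, let $\varepsilon=s/m$, and suppose that*
$$1\le k\le\min\big\{cr,\ n^{1-C\varepsilon\log(e/\varepsilon)}\big\}. \tag{6}$$
*Then, with probability at least $1-1/n$, every $\mathbf v\in\mathbb R^n$ satisfies*
$$\|\mathbf v_T\|_1\le\max\Big\{\tfrac14\|\mathbf v\|_1,\ C\sqrt k\,\sigma_s(\mathbf D\mathbf v)\Big\}. \tag{7}$$

**Proof.** Let $J$ be the smallest integer with $2^J\ge4096Bk$. For $c$ small enough, (6) implies $2^J\le r/4$, and hence $J\le n$ and $k/r\le1/16$. It also implies $\delta\le c$ and $\gamma\ge C\theta$. We work on the event of Lemma 4.

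First let $\mathbf v$ satisfy the hypotheses of Lemma 3, and take the vectors supplied there. Let $A_j$ and $N_j$ be the set and the weight attached to $(\mathbf p_0,\dots,\mathbf p_{j-1})$. Lemma 3 gives
$$\sum_{j=1}^Jt_j|A_j|\le\sum_{j=1}^J(4b_j+2b_{j-1})\le6B,\qquad\sum_{j=1}^Jt_jN_j\le\sum_{l<J}t_l\|\mathbf p_l\|_1\le12\rho B,$$
and
$$\sum_{j=1}^J\frac{\|\mathbf w_j-\mathbf w_{j-1}\|_2^2}{t_j}\le\sum_{j=1}^J(20b_j+40b_{j-1})\le60B .$$
By telescoping, the Cauchy–Schwarz inequality and Lemma 4,
$$\begin{aligned}\|(\mathbf w_J)_T\|_1&\le\sum_{j=1}^J|T\cap A_j|^{1/2}\,\|\mathbf w_j-\mathbf w_{j-1}\|_2\\&\le\Big(60B\sum_{j=1}^Jt_j|T\cap A_j|\Big)^{1/2}\le B\Big(60\big(6e\sqrt\delta+144\rho/\gamma\big)\Big)^{1/2}.\end{aligned}$$
Since $\delta\le c$ and $\rho/\gamma\le2^{16}K^2\kappa^2/C$, this is at most $1/16$ for suitable $c$ and $C$. Moreover,
$$\|(\mathbf v-\mathbf w_J)_T\|_1\le\sqrt{10\,k\,t_JB}\le1/16 .$$
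Hence $\|\mathbf v_T\|_1\le1/8$.

Now let $\mathbf v$ be arbitrary. By homogeneity we may assume $\|\mathbf v\|_1=1$. Put $\mathbf v'=\mathcal H_r\mathbf v$. Divide the entries of $\mathbf v$, in order of decreasing magnitude, into blocks of size $r$. The ℓ₂ norm of each block after the first is at most $r^{-1/2}$ times the ℓ₁ norm of the preceding one. It follows that
$$\|\mathbf D(\mathbf v-\mathbf v')\|_2\le r^{-1/2}\le\tfrac12\sqrt{t_J}.$$
The entries of $\mathbf v-\mathbf v'$ are at most $1/r$ in magnitude, so $\|(\mathbf v-\mathbf v')_T\|_1\le k/r\le1/16$.

If $\sigma_s(\mathbf D\mathbf v)\le\frac12\sqrt{t_J}$, then $\mathbf v'$ satisfies the hypotheses of Lemma 3, and $\|\mathbf v_T\|_1\le3/16$. Otherwise,
$$\|\mathbf v_T\|_1\le1<2\cdot2^{J/2}\,\sigma_s(\mathbf D\mathbf v)\le2\sqrt{8192Bk}\;\sigma_s(\mathbf D\mathbf v).$$
Enlarging $C$ if necessary, we obtain (7). □

### 2.4 Recovery

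**Proposition 2.** *Assume the hypotheses of Proposition 1. With probability at least $1-1/n$, the following statements hold simultaneously for all $\mathbf x,\mathbf f,\boldsymbol\eta,\boldsymbol\Omega$ and $\lambda_2$ such that*
$$\|\boldsymbol\Omega\otimes\mathbf f\|_0\le\lambda_2,\qquad\#\{i:\Omega_i=0\}+2\lambda_2\le s .$$

*(a) If $\mathbf x$ is supported in $T$ and $\boldsymbol\eta=0$, then $\mathbf x$ is the unique solution of (2).*

*(b) For every $\lambda_1>0$, every global minimizer $(\hat{\mathbf x},\hat{\mathbf f})$ of (1) satisfies*
$$\|\hat{\mathbf x}-\mathbf x\|_1\le4\|\mathbf x_{T^c}\|_1+\frac{\big(\|\boldsymbol\eta\|_2+2C\lambda_1\sqrt k\big)^2}{\lambda_1}.$$
*The same bound holds for any feasible point whose objective value is at most that of $(\mathbf x,\mathbf f)$.*

**Proof.** On the event (7), every $\mathbf h$ satisfies
$$\begin{aligned}\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1&\ge\|\mathbf h\|_1-2\|\mathbf h_T\|_1-2\|\mathbf x_{T^c}\|_1\\&\ge\tfrac12\|\mathbf h\|_1-2C\sqrt k\,\sigma_s(\mathbf D\mathbf h)-2\|\mathbf x_{T^c}\|_1 .\end{aligned} \tag{8}$$
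In case (a), $\mathbf x$ is feasible for (2). If $\mathbf x+\mathbf h$ is also feasible, then $\mathbf D\mathbf h$ is $s$-sparse. By (8), its objective value exceeds that of $\mathbf x$ unless $\mathbf h=0$.

In case (b), put $\mathbf h=\hat{\mathbf x}-\mathbf x$ and $\mathbf z=\boldsymbol\Omega\otimes(\mathbf D\mathbf h+\hat{\mathbf f}-\mathbf f)$. The vector $\mathbf D\mathbf h-\mathbf z$ is $s$-sparse, so $\sigma_s(\mathbf D\mathbf h)\le\|\mathbf z\|_2$. Comparing the two objective values gives
$$\tfrac12\|\mathbf z\|_2^2-\boldsymbol\eta^T\mathbf z+\lambda_1\big(\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1\big)\le0 .$$
Together with (8), this yields
$$\tfrac{\lambda_1}2\|\mathbf h\|_1\le2\lambda_1\|\mathbf x_{T^c}\|_1+\big(\|\boldsymbol\eta\|_2+2C\lambda_1\sqrt k\big)\|\mathbf z\|_2-\tfrac12\|\mathbf z\|_2^2 .$$
Maximizing the right-hand side over $\|\mathbf z\|_2$ proves the claim. □

For $\boldsymbol\eta\ne0$ and $\lambda_1=\|\boldsymbol\eta\|_2/(2C\sqrt k)$, the bound becomes $4\|\mathbf x_{T^c}\|_1+8C\sqrt k\,\|\boldsymbol\eta\|_2$. It does not involve the size of the impulses.

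If the mask covers all impulses, we may take $\lambda_2=0$, and then (1) and (2) are convex. Thus, under (6), ordinary ℓ₁ minimization recovers the patch after *any* $s$ pixels have been deleted, even if they were chosen by inspecting the patch.

## 3 Comparison with other decoders

In this section $n=m$. The Walsh–Hadamard matrix has entries $m^{-1/2}(-1)^{i\cdot j}$, where $m=2^\nu$ and $i,j\in\mathbb F_2^\nu$. An affine subspace of dimension $d$ will be called a $d$-flat. Let $A$ be a $d$-flat, let $q=2^d$, and let $\chi$ be a character of $\mathbb F_2^\nu$. Summing characters over $A$ shows that
$$\|\mathbf D(\chi\mathbf 1_A)\|_0=m/q. \tag{9}$$

### 3.1 Arbitrary decoders

The next lemma adapts the second moment argument for subspaces used in [2].

**Lemma 5.** *Let $q=2^d\ge2$ and $q^6\le m$. If $k\ge2m^{1-(d+1)/(4q)}$, then $T$ contains a $d$-flat with probability at least $1-3m^{-1/4}$.*

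**Proof.** Let $T'$ contain each index independently with probability $p=k/(2m)$, and let $X$ count the $d$-flats in $T'$. Denote by $F(a,j)$ the number of $j$-flats in $\mathbb F_2^a$. Then $F(d,j)\le2^{d(j+1)}$ and $F(\nu,j)\ge2^{(\nu-j)(j+1)}$.

A uniformly random $d$-flat contains a given $j$-flat with probability $F(d,j)/F(\nu,j)$. Two independent ones therefore intersect in a $j$-flat with probability at most
$$F(d,j)^2/F(\nu,j)\le(q^3/m)^{j+1}\le m^{-(j+1)/2}.$$
Since $2^j/(j+1)\le q/(d+1)$ for $0\le j\le d$, we also have $p^{-2^j}\le m^{(j+1)/4}$. Chebyshev's inequality now gives
$$\mathbb P(X=0)\le\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{j=0}^dm^{-(j+1)/2}\,p^{-2^j}\le2m^{-1/4}.$$
It also gives $\mathbb P(|T'|>k)\le2/k\le m^{-1/4}$. When $|T'|\le k$, adding uniformly random indices completes $T'$ to a uniform $k$-element set. □

**Proposition 3.** *Let $\mathbf D$ be the Walsh–Hadamard matrix. Let $1/\varepsilon\ge2$ be a power of two with $\varepsilon^{-6}\le m$, and suppose that*
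$$k\ge2m^{1-\frac14\varepsilon\log(e/\varepsilon)}.$$
*With probability at least $1-3m^{-1/4}$, both of the following hold.*

*(a) There is a nonzero $\mathbf v$ supported in $T$ with the following property. For any decoder, even one that knows $T$, each line parallel to $\mathbf v$ contains at most one vector that is recovered under all corruptions of at most $\varepsilon m$ pixels.*

*(b) If $\lambda_2\ge\varepsilon m$, no vector $\mathbf x$ with support $T$ solves (2) for the clean patch $\mathbf u=\mathbf D\mathbf x$.*

**Proof.** Put $q=2^d=1/\varepsilon$. Since $d+1\ge\log(e/\varepsilon)$, Lemma 5 provides a $d$-flat $A\subseteq T$.

For (a), take $\mathbf v=\mathbf 1_A$. By (9), the clean patch $\mathbf D(\mathbf x+t\mathbf v)$ is also an admissible corruption of $\mathbf D\mathbf x$. For $t\neq0$, a decoder cannot be right in both cases.

For (b), the vectors $\chi\mathbf 1_A$ span $\mathbb R^A$. One of them therefore has nonzero inner product with $\operatorname{sgn}(\mathbf x)$. For small $t$ of the appropriate sign, $\mathbf x-t\chi\mathbf 1_A$ has smaller ℓ₁ norm than $\mathbf x$. It is feasible by (9). □

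Part (b) shows that the same exponent governs model (2) when there is no noise at all. An unused impulse budget is then spent on altering the patch.

A loss in the exponent is also necessary in the cosine basis, whose atoms are proportional to $\cos(\pi(2j+1)\xi/(2m))$ for $0\le j,\xi<m$. Let $q\ge3$ divide $m$. Write
$$\frac{z^q+1}{z^2-2\cos(\pi/q)z+1}=\sum_{l=0}^{q-2}c_lz^l,$$
where the coefficients $c_l$ are real. For each integer $0<a<m/q$, consider
$$\sum_{l=0}^{q-2}c_l\cos\frac{\pi(2j+1)(a+2ml/q)}{2m}. \tag{10}$$
This is the real part of a multiple of the above polynomial at $z=e^{\mathrm i\pi(2j+1)/q}$. It vanishes unless $j\equiv0$ or $-1\pmod q$, so it occupies at most $2m/q$ pixels.

A frequency $\xi>m$ represents, up to sign, the atom $2m-\xi$. Thus (10) is a nonzero combination of $q-1$ distinct atoms, whose frequencies are congruent to $\pm a$ modulo $2m/q$. Different values of $a$ give disjoint blocks of atoms.

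For fixed $q$ and $k\ge m^{1-1/q}$, the set $T'$ from the proof of Lemma 5 contains none of these blocks with probability $(1-p^{q-1})^{m/q-1}$, which tends to zero. The same coupling applies. Conclusion (a) therefore holds in the cosine basis with probability tending to one, for $\varepsilon=2/q$ and $k\ge m^{1-\varepsilon/2}$.

### 3.2 The other two models

The fully convex model is
$$\min_{\mathbf x'}\ \|\mathbf x'\|_1+\beta\|\mathbf u-\mathbf D\mathbf x'\|_1. \tag{11}$$
The model with the norms exchanged, a single-patch and fixed-dictionary analogue of [19], is
$$\min_{\mathbf x'}\ \|\mathbf x'\|_0+\beta\|\mathbf u-\mathbf D\mathbf x'\|_1. \tag{12}$$

**Proposition 4.** *Let $\mathbf D$ be orthogonal, with entries at most $K/\sqrt m$ in absolute value. Let $\mathbf f=\mathbf D\mathbf v\ne0$, where $\|\mathbf v\|_0\le q$. Let $\|\mathbf x\|_0=k$ and $\mathbf u=\mathbf D\mathbf x+\mathbf f$.*

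*(a) If $k>K^2q^2$, then $\mathbf x$ does not solve (11) for any $\beta>0$.*

*(b) If $k\ge q$ and $\|\mathbf f\|_1>\sqrt{mq/k}\,\|\mathbf x\|_2$, then $\mathbf x$ does not solve (12) for any $\beta>0$.*

**Proof.** If $\mathbf x$ solves (11), there is $\mathbf y\in\beta\,\partial\|\cdot\|_1(\mathbf f)$ with $\mathbf D^T\mathbf y\in\partial\|\cdot\|_1(\mathbf x)$. Hence
$$k\le\|\mathbf D^T\mathbf y\|_2^2=\|\mathbf y\|_2^2\le\beta^2m,\qquad\beta\|\mathbf f\|_1=(\mathbf D^T\mathbf y)^T\mathbf v\le\|\mathbf v\|_1 .$$
Since $\mathbf v=\mathbf D^T\mathbf f$, we have $\|\mathbf v\|_1\le qK\|\mathbf f\|_1/\sqrt m$. Thus $\beta\le qK/\sqrt m$, and so $k\le K^2q^2$. This proves (a).

For (b), let $\mathbf x^\circ$ consist of the $q$ nonzero entries of $\mathbf x$ of smallest magnitude. The vector $\mathbf x-\mathbf x^\circ+\mathbf v$ has at most $k$ nonzero entries. Its residual is $\mathbf D\mathbf x^\circ$, and
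$$\|\mathbf D\mathbf x^\circ\|_1\le\sqrt{mq/k}\,\|\mathbf x\|_2<\|\mathbf f\|_1.\qquad\square$$

By (9) and (10), such vectors $\mathbf f$ exist on at most $m/q$ pixels in the Walsh–Hadamard basis, and on at most $2m/q$ pixels in the cosine basis. They need not depend on the patch, except for their size in (b).

Table 1 collects the results. The comparison is for adversarial impulses. For suitably random errors, the convex model has much stronger guarantees [12].

**Table 1:** Number of randomly chosen Walsh–Hadamard atoms that can be recovered exactly under all corruptions of $\varepsilon m$ pixels. Here $\varepsilon$ is a fixed, small negative power of two, and $m$ is large.

| Coefficients | Impulses | Number of atoms |
|---|---|---|
| ℓ₀ | ℓ₁ | less than $\varepsilon^{-1}$ |
| ℓ₁ | ℓ₁ | at most $\varepsilon^{-2}$ |
| ℓ₁ | ℓ₀ | at least $m^{1-C\varepsilon\log(e/\varepsilon)}$ |
| any decoder | | less than $2m^{1-\frac14\varepsilon\log(e/\varepsilon)}$ |

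## 4 Conclusions

For randomly supported patches and adversarial impulses, the two relaxations have very different costs. In the Walsh–Hadamard basis, relaxing the coefficients to ℓ₁ costs at most a constant factor in the gap between the optimal exponent and one. Relaxing the impulses to ℓ₁ reduces the recoverable sparsity from a power of $m$ to a constant.

Our constants are large, so the guarantee is informative only for large patches and small $\varepsilon$. We have not shown that the algorithm of [9], or any efficient algorithm, reaches the required objective value when some impulses go undetected. That question remains open, as does the logarithmic gap between our two bounds on the exponent in the cosine basis.
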